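\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemme}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\Rbb}{\mathds{R}}
\newcommand{\Cbb}{\mathds{C}}
\newcommand{\Zbb}{\mathds{Z}}
\newcommand{\Ebb}{\mathds{E}}
\newcommand{\Pbb}{\mathds{P}}
\newcommand{\un}{\mathds{1}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\iso}{\Omega_{\mathrm{iso}}}

\title{When do blocks of measurements behave like\\ isolated measurements?}
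\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing recommends drawing isolated measurements from a variable density, whereas devices such as MRI scanners acquire whole blocks. Boyer, Weiss and Bigot proposed to draw the blocks so that their marginal density matches the recommended one. We determine when this reproduces the performance of isolated measurements, in the regime where a fixed proportion of the measurements is acquired. For bounded densities, a necessary and sufficient condition is that the marginals match and that one further convex quantity, which measures how often two given measurements share a block, tends to zero. The equivalence is then uniform over all unitary sensing matrices, all supports, and a large class of sign-symmetric signal models and nonlinear reconstruction algorithms. No constant or logarithmic factor is lost in the number of measurements. In particular, both schemes have the same phase transition for robust approximate recovery by $\ell^1$-minimization. Connected blocks never satisfy the condition. For those without long-range correlations, we show that the marginal density has to be replaced by the densities of local patterns. For the dictionary of straight lines, it follows that full lines perform like short independent segments, and not like isolated measurements of any density.
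\end{abstract}

\section{Introduction}

Compressed Sensing (CS) aims at recovering a sparse vector $x\in\Cbb^n$ from a few entries of $\Ab x$, where $\Ab\in\Cbb^{n\times n}$ is a unitary sensing matrix. If $\Ab_\Omega$ is made of the rows indexed by $\Omega\subseteq\{1,\dots,n\}$, the usual decoder is
\begin{equation}\label{eq:BP}
\min_{z\in\Cbb^n}\|z\|_{\ell^1}\qquad\text{such that}\qquad \Ab_\Omega z=\Ab_\Omega x .
\end{equation}
In Magnetic Resonance Imaging (MRI), $\Ab$ maps wavelet coefficients to Fourier coefficients, and the theory advises drawing the elements of $\Omega$ independently from a non-uniform distribution $\pb$ \cite{PVW11,KW14}. A scanner cannot follow this advice, since it collects blocks of measurements, for instance lines in the Fourier plane.

Boyer, Weiss and Bigot \cite{BWB14} suggested imitating the ideal scheme. A distribution $\pib$ on a dictionary of blocks induces a marginal density $\Mb\pib$ on the measurements, and they select $\pib$ by solving
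\begin{equation}\label{eq:PP}
\min_{\pib}\ \|\Mb\pib-\pb\|_{\ell^1}+\alpha\sum_k\pib_k\log\pib_k .
\end{equation}
The premise is that two schemes with the same marginal density should give reconstructions of similar quality. It also underlies the design of continuous trajectories in \cite{CCKW14}. In the experiments of \cite{BWB14}, lines remain behind isolated measurements. The marginals are matched only roughly there, so the cause of the gap is unclear.

Later theory does not settle this question. The recovery theorems for blocks \cite{PDG15,BBW16,BBW19,ABB21} give sufficient numbers of blocks in terms of coherences, up to constants and logarithms. They cannot separate two schemes that both sample, say, $20\%$ of the Fourier plane. Monajemi and Donoho \cite{MD19} study sharp thresholds for parallel lines, for which the problem decouples. Universality theorems are also sharp, but concern other situations: matrices with independent entries \cite{OT18}, i.i.d.\ signals with Gram matrices whose powers are entrywise within $n^{-1/2+o(1)}$ of multiples of the identity \cite{DSL22}, or polynomial iterations on delocalized deterministic matrices \cite{GJKP26}. These hypotheses leave out coherent Fourier-wavelet systems with a variable density and a structured support.

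In this paper, we compare sampling schemes directly, without computing the risk of either. This requires no assumption on the unitary matrix $\Ab$ or on the support of $x$. The results are as follows.
\begin{enumerate}
\item We introduce a convex function $\theta(\pib)$, built from the probabilities that two measurements lie in the same block. For bounded densities, blocks are asymptotically equivalent to isolated measurements drawn from $\pb$ \emph{if and only if} $\|\Mb\pib-\pb\|_{\ell^1}+\theta(\pib)\to0$. Both directions come with non-asymptotic bounds (Theorems \ref{thm:main} and \ref{thm:converse}).
\item The criterion fails for every dictionary of connected blocks. If two distant measurements rarely share a block, the risk is determined by a linear refinement $\Mb_r\pib$ of the marginal, which counts local patterns (Theorem \ref{thm:local}). This applies to the distributions on lines computed in \cite{BWB14} (Corollary \ref{cor:lines}).
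\item Equivalent schemes have the same phase transition for Problem \eqref{eq:BP}, in the sense of robust recovery with a vanishing error per coordinate (Theorem \ref{thm:BP}).
\end{enumerate}
Three restrictions should be kept in mind. Errors are normalized by $n$, so the results are informative when the sparsity is proportional to $n$. Signals have a sign-symmetric distribution, as in \cite{CR07,ABB21}, and the algorithms respect this symmetry. Finally, we do not compare probabilities of recovery with an error exactly equal to zero.

The main step is to show that the usefulness of one measurement depends on the others only through a measure of bounded mass (Proposition \ref{prop:key}). Several ideas are borrowed. We exchange blocks in the manner of Lindeberg \cite{Cha06}, and we apply the Gaussian Poincar\'e inequality to derivatives, as in \cite{Cha09}. The form of Proposition \ref{prop:key} is inspired by the hybrid argument for quantum algorithms \cite{BBBV97} and by fractional certificates \cite{LZ23}. The condition $\theta(\pib)\to0$ is an averaged version of the small codegree condition for hypergraph matchings \cite{PS89}.

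Section \ref{sec:notation} fixes the notation. Section \ref{sec:compare} presents the setting and the comparison theorems. Section \ref{sec:sens} derives the upper bounds from a sensitivity estimate. Section \ref{sec:appli} deals with $\ell^1$-minimization and with straight lines. The longer proofs are gathered in the appendices.

\section{Notation}\label{sec:notation}

We set $[n]=\{1,\dots,n\}$ and call its elements \emph{sites}. Euclidean norms, the associated operator norms and cardinalities are written $|\cdot|$. For a random vector or matrix $X$, we set $\|X\|_q=(\Ebb|X|^q)^{1/q}$. The $\ell^1$-norm of a vector is always written $\|\cdot\|_{\ell^1}$. If $z\in(\Rbb^k)^n$, then $z(t)\in\Rbb^k$ is its value at site $t$, and the $k$ coordinates are called \emph{channels}. A complex vector occupies two channels. A \emph{measure} is a nonnegative measure on $[n]$. The letters $c$ and $C$ stand for positive constants that may change from line to line and never depend on $n$.

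\section{Comparing sampling schemes with block constraints}\label{sec:compare}

\subsection{Problem setting}

Following \cite{BWB14}, we consider blocks $I_1,\dots,I_m\subseteq[n]$ of common cardinality $\ell$, and a probability vector $\pib\in\Rbb^m$. If $I$ is a block drawn from $\pib$, we write $\pib\{i\}=\Pbb(i\in I)$ and $\pib\{i,j\}=\Pbb(i\in I,\,j\in I)$. The marginal density is
\[
(\Mb\pib)_i=\pib\{i\}/\ell .
\]
The \emph{block scheme} $\Omega$ is the union of $b$ independent blocks drawn from $\pib$. Its budget is $\beta=b\ell/n$. Given a probability vector $\pb$ on $[n]$, the \emph{isolated scheme} $\iso$ with the same budget is the set of values of $b\ell$ independent drawings from $\pb$. It is a block scheme for the dictionary of singletons.

\subsubsection*{A model for signals and reconstruction algorithms}

We describe the generation of the signal, its acquisition and its reconstruction by a single object.

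\begin{definition}\label{def:pipe}
A \emph{pipeline of complexity $K$} consists of integers $k,T\leq K$ and, for $1\leq s\leq T$,
\begin{itemize}
\item a linear operator $L_s$ on $(\Rbb^k)^n$ with $|L_s|\leq K$;
\item for each site $t$, two odd maps $\varphi^0_{s,t},\varphi^1_{s,t}:\Rbb^k\to\Rbb^k$ of class $C^3$, whose derivatives of orders $1$, $2$ and $3$ are bounded by $K$.
\end{itemize}
Let $g$ be a standard Gaussian vector in $(\Rbb^k)^n$. For $\Omega\subseteq[n]$ and $w=\un_\Omega$, define
\begin{equation}\label{eq:pipe}
z_0=g,\qquad z_s=L_s\Big(\varphi^{w_t}_{s,t}\big(z_{s-1}(t)\big)\Big)_{t\in[n]},\qquad R(\Omega)=\frac1n\,\Ebb|z_T|^2 .
\end{equation}
We call $R(\Omega)$ the \emph{risk}. Random schemes are always independent of $g$.
\end{definition}

The first layers produce the signal and the measurement noise. The projection $\Ab_\Omega^*\Ab_\Omega$ is obtained by applying $\Ab$, then the maps $\varphi^1=\mathrm{Id}$ and $\varphi^0=0$ on the relevant channels, then $\Ab^*$. The last layer outputs the reconstruction error. The operators $L_s$ may include wavelet transforms, finite differences or coil sensitivities. The entrywise maps may vary from site to site, so they can encode any support, as well as a deterministic mask in the center of the Fourier plane. Non-smooth operations and exact minimizers are treated in Section \ref{sec:L1}.

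\begin{definition}\label{def:equiv}
For two random subsets $\Omega,\Omega'$ of $[n]$, let
\[
\Delta_K(\Omega,\Omega')=\sup\big|\Ebb R(\Omega)-\Ebb R(\Omega')\big|,
\]
where the supremum runs over all pipelines of complexity $K$. Two sequences of schemes, with $n\to\infty$, are \emph{equivalent} if $\Delta_K\to0$ for every $K$.
\end{definition}

\subsection{A complete dissimilarity measure}

The quantity missing from \eqref{eq:PP} is
\begin{equation}\label{eq:theta}
\theta(\pib)=\frac1\ell\sum_{i=1}^n\ \max_{j\neq i}\ \pib\{i,j\}\ \in[0,1].
\end{equation}
Suppose that we are shown a uniformly chosen element of a random block. Then $\theta(\pib)$ is our best chance of guessing a second one.

\begin{thm}\label{thm:main}
There is a constant $C$ depending only on $K$ such that, for every dictionary and all $\pib$, $\pb$ and $b$,
\[
\Delta_K(\Omega,\iso)\leq C\beta\Big(\|\Mb\pib-\pb\|_{\ell^1}+\theta(\pib)^{1/3}\Big)+C\sqrt{\beta\ell/n}.
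\]
\end{thm}

We prove this in Section \ref{sec:sens}. For a converse, one has to exclude schemes that are nearly empty or that saturate the region they visit.

\begin{hyp}\label{hyp:bounded}
For some $B\geq1$, we have $1/B\leq\beta\leq B$ and $(\Mb\pib)_i\leq B/n$ for all $i$.
\end{hyp}

\begin{thm}\label{thm:converse}
Under Assumption \ref{hyp:bounded}, there are constants $c,C$ depending only on $B$ such that, for every $\pb$,
\[
\Delta_3(\Omega,\iso)\geq c\Big(\|\Mb\pib-\pb\|_{\ell^1}+\theta(\pib)^4\Big)-C\ell/n .
\]
For every unitary $\Ab$, this bound is witnessed by a Gaussian signal and a linear reconstruction.
\end{thm}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

Set $\mathcal D(\pib,\pb)=\|\Mb\pib-\pb\|_{\ell^1}+\theta(\pib)$. This function is convex and piecewise linear in $\pib$, so it can be minimized by a linear program of size polynomial in $m$ and $n$.

\begin{cor}\label{cor:iff}
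Fix $B\geq 1$.
\begin{enumerate}
\item If Assumption \ref{hyp:bounded} holds and $\ell/n\to0$, then $\Omega$ and $\iso$ are equivalent if and only if $\mathcal D(\pib,\pb)\to0$.
\item Given a dictionary and $b$, let $\widehat\pib$ minimize $\mathcal D(\cdot,\pb)$ under Assumption \ref{hyp:bounded}, and let $\widehat\Omega$ be its scheme. For $K\geq3$ and the scheme $\Omega$ of any other $\pib$ satisfying the assumption,
\[
\Delta_K(\widehat\Omega,\iso)\leq C(K,B)\big(\Delta_K(\Omega,\iso)+\ell/n\big)^{1/12}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
Since $\mathcal D\leq3$, the two theorems give $c\,\mathcal D^4-C\ell/n\leq\Delta_K\leq C\mathcal D^{1/3}+C\sqrt{\ell/n}$ for $K\geq3$. Both claims follow.
\end{proof}

\subsubsection*{Two dictionaries with the same marginal}

Identify the sites with $(\Zbb/N\Zbb)^2$, with $N$ prime, and let $\pb$ be uniform. The uniform distribution on the $2N$ rows and columns satisfies $\Mb\pib=\pb$ and $\theta(\pib)=1/2$. The uniform distribution on all $N(N+1)$ lines modulo $N$ satisfies $\Mb\pib=\pb$ and $\theta(\pib)=1/(N+1)$. The fidelity term of \eqref{eq:PP} vanishes in both cases, but only the second scheme is equivalent to isolated measurements.

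\subsection{The case of connected blocks}\label{sec:connected}

In this subsection the sites form a box in $\Zbb^d$, with the distance $|i-j|_\infty$. The ball of center $i$ and radius $r$ is written $\mathcal B_r(i)$.

\subsubsection*{An obstruction}

Suppose that each element of each block has one of its $3^d-1$ neighbors in the same block. Then $\pib\{i\}\leq(3^d-1)\max_{j\neq i}\pib\{i,j\}$, so that
\begin{equation}\label{eq:connected}
\theta(\pib)\geq\frac{1}{3^d-1}\qquad\text{for every }\pib .
\end{equation}
Under the hypotheses of Corollary \ref{cor:iff}, no distribution on connected blocks is therefore equivalent to isolated measurements, however well the marginals are matched. The reason is that blocks waste samples when neighboring measurements are correlated. For Fourier coefficients, such correlations arise when the energy of the image is unevenly spread over the field of view.

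\subsubsection*{Replacing the marginal by local patterns}

Let $\lambda$ be the law of the pair $(i,I)$, where $I$ is drawn from $\pib$ and $i$ is uniform in $I$. For an integer $r\geq0$, define
\[
(\Mb_r\pib)(i,F)=\frac1\ell\,\Pbb\big(i\in I,\ I\cap\mathcal B_r(i)=F\big),\qquad F\subseteq\mathcal B_r(i).
\]
This is the law of $(i,I\cap\mathcal B_r(i))$ under $\lambda$. The operator $\Mb_r$ is linear, and $\Mb_0$ can be identified with $\Mb$.

Let $\omega$ be a nonincreasing function tending to $0$ at infinity. We say that $\pib$ is \emph{$\omega$-diffuse} if
\[
\pib\{i,j\}\leq\frac\ell n\,\omega(|i-j|_\infty)\qquad\text{for all } i\neq j .
\]

\begin{thm}\label{thm:local}
For every $\delta>0$ there is a radius $r$, depending only on $\delta$, $\omega$ and $d$, with the following property. Let $\pib$ and $\pib'$ be $\omega$-diffuse distributions on two dictionaries with block sizes $\ell\geq\ell'$. If their schemes $\Omega$ and $\Omega'$ have the same budget $\beta$, then
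\[
\Delta_K(\Omega,\Omega')\leq C\beta\big(\|\Mb_r\pib-\Mb_r\pib'\|_{\ell^1}+\delta\big)+C\sqrt{\beta\ell/n},
\]
where $C$ depends only on $K$.
\end{thm}

No locality is assumed for the pipeline: the operators $L_s$ may couple arbitrary sites.

\section{Sensitivity of the risk to the sampling pattern}\label{sec:sens}

In this section a pipeline is fixed, and constants depend only on its complexity $K$.

\subsection{The effect of one measurement}

We extend \eqref{eq:pipe} to $w\in[0,1]^n$ by setting $\varphi^{w_t}_{s,t}=(1-w_t)\varphi^0_{s,t}+w_t\varphi^1_{s,t}$. The risk becomes a $C^1$ function $R(w)$, and we set $f_i=n\,\partial R/\partial w_i$.

\begin{prop}\label{prop:key}
Let $i\in[n]$, $w\in[0,1]^n$ and $\varepsilon\in(0,1]$. Then $|f_i(w)|\leq C$. Moreover, there is a measure $\nu$ of total mass at most $C$, depending continuously on $w$, such that for all $w'\in[0,1]^n$,
\[
|f_i(w')-f_i(w)|\leq C\varepsilon^2+\varepsilon^{-1}\,\nu\big(\{j: w'_j\neq w_j\}\big)^{1/2}.
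\]
\end{prop}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

The point is that $\nu$ does not depend on $w'$. A random modification of the pattern thus barely affects $f_i$ if it touches each site with small probability, whatever its size and its internal correlations.

\subsection{Exchanging blocks}

Consider numbers $G_i(I)$ indexed by sites $i$ and subsets $I\subseteq[n]$. We call this family \emph{$\varepsilon$-regular} if $|G_i(I)|\leq C$ and there are measures $\nu_{i,I}$ of mass at most $C$ such that
\begin{equation}\label{eq:regular}
|G_i(I\cup I')-G_i(I)|\leq C\varepsilon^2+\varepsilon^{-1}\nu_{i,I}(I'\setminus I)^{1/2}\qquad\text{for all } I'\subseteq[n].
\end{equation}
Here $C$ is the constant of Proposition \ref{prop:key}.

\begin{lemme}\label{lem:exchange}
Let $\Omega,\Omega'$ be block schemes with the same budget $\beta$, block sizes $\ell\geq\ell'$, and associated laws $\lambda,\lambda'$ on pairs $(i,I)$. For every $\varepsilon\in(0,1]$,
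\[
\Delta_K(\Omega,\Omega')\leq\beta\,\sup_G\big|\Ebb_\lambda G_i(I)-\Ebb_{\lambda'}G_i(I)\big|+C\sqrt{\beta\ell/n},
\]
where the supremum runs over $\varepsilon$-regular families.
\end{lemme}
\begin{proof}
Since $|f_i|\leq C$, adding a block changes $R$ by at most $C\ell/n$. Replacing $b$ by a Poisson variable of mean $b$ therefore changes the expected risk by at most $C\ell\sqrt b/n=C\sqrt{\beta\ell/n}$. We do so for both schemes.

In the first scheme, each subset $I$ is now drawn an independent Poisson number of times, with mean $\mu(I)=b\sum_{k:I_k=I}\pib_k$. Define $\mu'$ likewise. For $\tau\in[0,1]$, let $\Omega_\tau$ be the Poisson scheme with means $\tau\mu+(1-\tau)\mu'$. Differentiating the Poisson weights gives
\[
\frac{d}{d\tau}\Ebb R(\Omega_\tau)=\Ebb\sum_I\big(\mu(I)-\mu'(I)\big)\big(R(\Omega_\tau\cup I)-R(\Omega_\tau)\big).
\]
For a fixed value $U$ of $\Omega_\tau$,
\[
R(U\cup I)-R(U)=\frac1n\sum_{i\in I}G_i(I),\qquad G_i(I)=\un_{i\notin U}\int_0^1f_i\big(\un_U+\rho\un_{I\setminus U}\big)\,d\rho .
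\]
This family is $\varepsilon$-regular: integrate the measures of Proposition \ref{prop:key} over $\rho$ and use the concavity of the square root. Since $\frac1n\sum_I\mu(I)\sum_{i\in I}G_i(I)=\beta\,\Ebb_\lambda G_i(I)$, and similarly for $\mu'$, integrating over $\tau$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G$ be $\varepsilon$-regular. For the isolated scheme, $\lambda'$ is the law of $(i,\{i\})$ with $i\sim\pb$. Under $\lambda$, the site $i$ has law $\Mb\pib$. Hence
\[
\big|\Ebb_\lambda G_i(\{i\})-\Ebb_{\lambda'}G_i(I)\big|\leq C\|\Mb\pib-\pb\|_{\ell^1}.
\]
Next,
\[
\Ebb_\lambda\,\nu_{i,\{i\}}(I\setminus\{i\})=\frac1\ell\sum_i\sum_{j\neq i}\nu_{i,\{i\}}(j)\,\pib\{i,j\}\leq C\theta(\pib).
\]
By \eqref{eq:regular} and Jensen's inequality, $\Ebb_\lambda|G_i(I)-G_i(\{i\})|\leq C\varepsilon^2+C\varepsilon^{-1}\theta(\pib)^{1/2}$. We apply Lemma \ref{lem:exchange} with $\varepsilon=\theta(\pib)^{1/6}$, or let $\varepsilon\to0$ if $\theta(\pib)=0$.
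\end{proof}

\subsection{Choosing a scale}

To prove Theorem \ref{thm:local}, it is not enough to compare $I$ with $I\cap\mathcal B_r(i)$, because a piece of a line predicts its next pixels. We instead compare two blocks that agree near $i$ through their union, and choose the scale of agreement by a pigeonhole argument.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $J\geq\delta^{-3}$ be a positive integer. Choose integers $0=r_0<r_1<\dots<r_J=r$ such that
\begin{equation}\label{eq:scales}
2^{(2r_u+1)^d}\,\omega(r_{u+1})\leq1/J\qquad\text{for } 0\leq u<J.
\end{equation}
Let $G$ be $\varepsilon$-regular, with $\varepsilon=J^{-1/6}$. The shells $\mathcal S_u(i)=\mathcal B_{r_{u+1}}(i)\setminus\mathcal B_{r_u}(i)$ are disjoint, so some $u<J$ satisfies
\begin{equation}\label{eq:shell}
\Ebb_\lambda\,\nu_{i,I}(\mathcal S_u(i))+\Ebb_{\lambda'}\,\nu_{i,I}(\mathcal S_u(i))\leq C/J .
\end{equation}
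Fix this $u$, and set $a=\Mb_{r_u}\pib$ and $a'=\Mb_{r_u}\pib'$. Write $\lambda(\cdot\,|\,i,F)$ for the law of $I$ given $i$ and $I\cap\mathcal B_{r_u}(i)=F$, and similarly for $\lambda'$. Define weights on triples by
\[
\Gamma(i,I,I')=\sum_F\min(a,a')(i,F)\ \lambda(I\,|\,i,F)\ \lambda'(I'\,|\,i,F).
\]
The marginals of $\Gamma$ on $(i,I)$ and $(i,I')$ are dominated by $\lambda$ and $\lambda'$. Its total mass is $1-\frac12\|a-a'\|_{\ell^1}$. A pattern of radius $r_u$ is a function of the pattern of radius $r$, so $\|a-a'\|_{\ell^1}\leq\|\Mb_r\pib-\Mb_r\pib'\|_{\ell^1}$. Consequently,
\begin{equation}\label{eq:coupling}
\big|\Ebb_\lambda G_i(I)-\Ebb_{\lambda'}G_i(I)\big|\leq C\|\Mb_r\pib-\Mb_r\pib'\|_{\ell^1}+\int|G_i(I)-G_i(I')|\,d\Gamma .
\end{equation}

We claim that $\int\nu_{i,I}(I'\setminus I)\,d\Gamma\leq C/J$. On the support of $\Gamma$, the set $I'\setminus I$ avoids $\mathcal B_{r_u}(i)$. The shell $\mathcal S_u(i)$ contributes at most $C/J$, by \eqref{eq:shell}. For $j\notin\mathcal B_{r_{u+1}}(i)$, diffuseness gives
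\[
a'(i,F)\,\lambda'(j\in I'\,|\,i,F)\leq\pib'\{i,j\}/\ell'\leq\omega(r_{u+1})/n .
\]
These remaining sites thus contribute at most
\[
\sum_{i,F}\ \sum_I\lambda(I\,|\,i,F)\,\nu_{i,I}([n])\,\frac{\omega(r_{u+1})}{n}\leq C\,2^{(2r_u+1)^d}\omega(r_{u+1})\leq C/J,
\]
by \eqref{eq:scales}. This proves the claim. Symmetrically, $\int\nu_{i,I'}(I\setminus I')\,d\Gamma\leq C/J$.

We now compare both $G_i(I)$ and $G_i(I')$ with $G_i(I\cup I')$, using \eqref{eq:regular} and the Cauchy-Schwarz inequality. The integral in \eqref{eq:coupling} is at most $C\varepsilon^2+C\varepsilon^{-1}J^{-1/2}\leq C\delta$. Lemma \ref{lem:exchange} concludes.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Reconstruction by \texorpdfstring{$\ell^1$}{l1}-minimization}\label{sec:L1}

\subsubsection*{Non-smooth procedures}

Consider a sequence of random vectors $v_n(\Omega)$ with a fixed number of channels, which are functions of $\Omega$ and of the Gaussian input. We call it \emph{approximable} if, for each $\varepsilon>0$, there are pipelines of complexity independent of $n$ such that
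\[
\Ebb|v_n(\Omega)-z_T|^2\leq\varepsilon n\qquad\text{for all } n \text{ and } \Omega .
\]
The pipelines may use additional channels, on which $v_n$ is taken to be zero. By the triangle inequality in $L^2$, equivalent schemes satisfy
\begin{equation}\label{eq:approx}
\tfrac1n\Ebb|v_n(\Omega)|^2-\tfrac1n\Ebb|v_n(\Omega')|^2\longrightarrow0 .
\end{equation}

Approximability is preserved by juxtaposition of channels, by linear operators of bounded norm, and by multiplication by $\un_\Omega$. It is also preserved by entrywise odd maps with a common Lipschitz constant, since convolution with an even mollifier approximates them uniformly. Applying this to $z\mapsto z/\sqrt{|z|+\delta}$ and letting $\delta\to0$, we see that \eqref{eq:approx} also holds with $\|\cdot\|_{\ell^1}$ in place of $|\cdot|^2$.

For example, let $x_t=c_t\zeta_t$, where the $c_t$ are arbitrary numbers of modulus at most $1$, and the $\zeta_t$ are i.i.d.\ with a fixed symmetric real law of finite variance. This includes any bounded signal with random signs. Each $\zeta_t$ is an odd square integrable function of a Gaussian variable, so $x$ is approximable. So is the error made after any fixed number of Douglas-Rachford iterations for \eqref{eq:BP}, started at zero with a fixed step size. This is the algorithm used in \cite{BWB14}. The next proposition covers exact minimizers.

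\begin{prop}\label{prop:minimizer}
Let $x$ be an approximable signal. Fix $\gamma>0$ and $a\in\{0,1\}$, and let $\varrho_t\in[0,1]$ be arbitrary weights. Then the minimizer $h^\star$ of
\[
F(h)=\sum_{t=1}^n\Big(\varrho_t|x_t+h_t|+\gamma|h_t+ax_t|^2\Big)
\]
on $\operatorname{Ker}\Ab_\Omega$ is approximable.
\end{prop}
\begin{proof}
Let $P=\Ab_\Omega^*\Ab_\Omega$, and let $h_\mu$ minimize $F(h)+\mu|Ph|^2$ on $\Cbb^n$. By optimality, there is $v\in\partial F(h^\star)$ with $Pv=v$. We have $|v|\leq\sqrt n+2\gamma|h^\star+ax|$ and $\gamma|h^\star+ax|^2\leq F(0)$, so $\Ebb|v|^2\leq Cn$. Strong convexity and the definition of $h_\mu$ give
\[
F(h^\star)+\Rea\langle v,Ph_\mu\rangle+\gamma|h_\mu-h^\star|^2\leq F(h_\mu)\leq F(h^\star)-\mu|Ph_\mu|^2 .
\]
Hence $\gamma|h_\mu-h^\star|^2\leq|v|^2/(4\mu)$, and it suffices to approximate $h_\mu$ for each fixed $\mu$.

This vector satisfies $\Ebb|h_\mu|^2\leq Cn$. It is the fixed point of $h\mapsto\operatorname{prox}_{F/(2\mu)}(h-Ph)$, which is a contraction of ratio $(1+\gamma/\mu)^{-1}$. The proximal map acts entrywise by a shifted soft thresholding, which is odd and Lipschitz jointly in its argument and in $x_t$. The iterates started at zero are thus approximable, and they converge at a rate independent of $n$ and $\Omega$.
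\end{proof}

Take $a=1$ and $\varrho_t=1$. Equivalent schemes then have the same asymptotic mean squared error for Problem \eqref{eq:BP} regularized by $\gamma|z|^2$, for any $\gamma>0$.

\subsubsection*{The phase transition}

We now remove the regularization. Fix $c_0>0$. For each $n$, take any unitary matrix $\Ab$ and any support $S\subseteq[n]$. Let the entries $x_t$, $t\in S$, be independent centered real Gaussian variables with standard deviations in $[c_0,1]$, and let $x_t=0$ elsewhere. Define
\[
\mathcal H_\delta=\Big\{h\in\operatorname{Ker}\Ab_\Omega:\ |h|\leq\sqrt n,\ \ \|x+h\|_{\ell^1}\leq\|x\|_{\ell^1}+\delta n\Big\},\qquad e_\delta=\max_{h\in\mathcal H_\delta}\frac{\|h\|_{\ell^1}}n .
\]
We say that \emph{$\ell^1$-minimization succeeds} along a sequence of schemes if
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \Ebb\,e_\delta=0 .
\]
In words, all near-minimizers of \eqref{eq:BP} with bounded energy are close to $x$. By convexity, replacing the radius $\sqrt n$ by any fixed multiple gives the same notion.

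\begin{thm}\label{thm:BP}
If two sequences of schemes are equivalent, then $\ell^1$-minimization succeeds along one of them if and only if it succeeds along the other. In particular, this holds for $\Omega$ and $\iso$ whenever $\beta$ is bounded, $\ell/n\to0$ and $\mathcal D(\pib,\pb)\to0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:BP}.
\end{proof}

\subsection{The dictionary of straight lines}

Let the sites be $\{0,\dots,N-1\}^2$, so that $n=N^2$. The dictionary of \cite{BWB14} consists of the $m=2N^2$ discrete lines that join opposite edges. We take these to be the sets
\[
\Big\{\Big(t,\ \Big\lfloor a+\frac{(a'-a)t}{N-1}+\frac12\Big\rfloor\Big):\ 0\leq t<N\Big\},\qquad a,a'\in\{0,\dots,N-1\},
\]
and their transposes. They have $\ell=N$ elements. If $L$ divides $N$, a line can be split into $N/L$ \emph{segments} of $L$ consecutive pixels. It can also be split into $L$ \emph{combs}, according to the residue of $t$ modulo $L$. To draw a segment or a comb, we draw a line from $\pib$ and then one of its pieces uniformly.

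\begin{cor}\label{cor:lines}
Fix $\alpha>0$. For each $N$, let $\pib$ solve \eqref{eq:PP} for an arbitrary target density, and draw $b$ lines from $\pib$, where $b/N$ has a finite positive limit. Let $L\to\infty$, as slowly as desired. At equal budgets,
\begin{enumerate}
\item lines are not equivalent to isolated measurements, whatever the density of the latter;
\item lines are equivalent to independently drawn segments;
\item independently drawn combs are equivalent to isolated measurements with density $\Mb\pib$.
\end{enumerate}
\end{cor}
\begin{proof}
By the primal-dual relation of \cite[Section 4.1]{BWB14}, $\pib_k$ is proportional to $\exp(-(\Mb^*q)_k/\alpha)$ for some $q$ with entries in $[-1,1]$. Each entry of $\Mb^*q$ is an average of entries of $q$, so $\pib_k\leq e^{2/\alpha}/m$.

In each of the two families, a line is determined by $a'-a$ and one of its pixels. At most $4N$ lines thus contain a given pixel, and $(\Mb\pib)_i\leq2e^{2/\alpha}/n$. So Assumption \ref{hyp:bounded} holds, and the first claim follows from \eqref{eq:connected} and Theorem \ref{thm:converse}.

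If two pixels of a line are at distance $D\geq1$, their parameters $t$ differ by $D$. This confines $a'-a$ to an interval of length $2(N-1)/D$. At most $6N/D$ lines contain both pixels, so $\pib$ is $\omega$-diffuse with $\omega(D)=3e^{2/\alpha}/D$.

Let $\pib'$ be the distribution of either kind of piece, and let $\ell'$ be its size. Then $\Mb\pib'=\Mb\pib$ and $\pib'\{i,j\}/\ell'\leq\pib\{i,j\}/\ell$, so $\pib'$ is $\omega$-diffuse too. A line and its segment have the same pattern in $\mathcal B_r(i)$ unless $i$ is among the first or last $r$ pixels of the segment. Hence $\|\Mb_r\pib-\Mb_r\pib'\|_{\ell^1}\leq4r/L$, and Theorem \ref{thm:local} gives the second claim. Distinct pixels of a comb are at distance at least $L$. Hence $\theta(\pib')\leq\omega(L)$, and Theorem \ref{thm:main} gives the third.
\end{proof}

For this dictionary, the whole difference from isolated measurements of density $\Mb\pib$ thus comes from samples at bounded distance from one another. Alignment over long distances has no asymptotic effect.

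\section{Conclusion}

Matching marginal densities reproduces the behavior of isolated measurements exactly when one element of a block does not help to guess another. This criterion is convex, and it involves neither the sensing matrix nor the signal. For connected blocks without long-range correlations, such as the random lines of \cite{BWB14}, the relevant design variables are the densities of local patterns.

Several questions remain open. The exponents of $\theta$ in Theorems \ref{thm:main} and \ref{thm:converse} do not match. The constants grow quickly with $K$, and the radius in Theorem \ref{thm:local} is very large, so we make no numerical prediction at the resolutions of clinical MRI. It would also be useful to treat fixed signs, sublinear sparsity and exact recovery. Finally, Theorem \ref{thm:local} suggests searching directly for the best local patterns in a given imaging problem.

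\appendix

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

We use the Gaussian Poincar\'e inequality in $L^q$ \cite[Theorem 2.2]{Pis86}: if $q\geq2$ and $f$ is an integrable $C^1$ function of a standard Gaussian vector, then
\begin{equation}\label{eq:poincare}
\|f-\Ebb f\|_q\leq C_q\|\nabla f\|_q ,
\end{equation}
with $C_q$ independent of the dimension. The inequalities of Minkowski and H\"older also give, for random scalars $X_t$ and $Y_t$,
\begin{equation}\label{eq:holder}
\Big\|\Big(\sum_tX_t^2Y_t^2\Big)^{1/2}\Big\|_q^2\leq\sum_t\|X_t\|_{2q}^2\|Y_t\|_{2q}^2 .
\end{equation}

Fix $w\in[0,1]^n$. The three lemmas below use only the bounds on the first \emph{two} derivatives of the entrywise maps. Each $z_s$ is an odd function of $g$. Its Jacobian is
\[
J_s=L_sD_s\cdots L_1D_1,\qquad D_s=\operatorname{diag}_t\big(\nabla\varphi^{w_t}_{s,t}(z_{s-1}(t))\big),
\]
and $|J_s|\leq C$.

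A \emph{multiplier} is a random block diagonal operator $Q=\operatorname{diag}_t\big(Q_t(z_s(t))\big)$, for some $s$, where the maps $Q_t:\Rbb^k\to\Rbb^{k\times k}$ are even, $C^1$, and uniformly bounded together with their first derivatives. For instance, $D_s$ and its transpose $D_s^*$ are multipliers. A \emph{word of length $\kappa$} is a product
\[
W=N_\kappa Q_\kappa\cdots N_1Q_1N_0
\]
of multipliers $Q_j$ and deterministic operators $N_j$ of bounded norm. The transpose of a word is a word. In the lemmas, constants may depend on $q\geq2$, $K$, $\kappa$ and the bounds just mentioned.

Write $W=W_j^+Q_jW_j^-$, where $W_j^\pm$ are shorter words. For a deterministic vector $a$ and a possibly random vector $v$, let $\nabla^\circ\langle a,Wv\rangle$ be the gradient in $g$ computed with $v$ held fixed. By the chain rule, it equals $\sum_jJ_{s_j}^*\xi_j$, where $s_j$ is the layer on which $Q_j$ depends and
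\[
|\xi_j(t)|\leq C\,\big|((W_j^{+})^*a)(t)\big|\,\big|(W_j^-v)(t)\big| .
\]
By \eqref{eq:holder},
\begin{equation}\label{eq:frozen}
\|\nabla^\circ\langle a,Wv\rangle\|_q^2\leq C\sum_{j=1}^\kappa\sum_t\big\|((W_j^{+})^*a)(t)\big\|_{2q}^2\,\big\|(W_j^-v)(t)\big\|_{2q}^2 .
\end{equation}

\begin{lemme}\label{lem:word}
For every word $W$ and deterministic vector $v$, we have $\sum_t\|(Wv)(t)\|_q^2\leq C|v|^2$.
\end{lemme}
\begin{proof}
We argue by induction on $\kappa$, for all $q$ at once. The case $\kappa=0$ is clear. Let $a$ run over the canonical basis of $(\Rbb^k)^n$. It suffices to bound $\sum_a\|\langle a,Wv\rangle\|_q^2$. The means contribute $\sum_a\langle a,\Ebb Wv\rangle^2\leq C|v|^2$.

For the centered parts, we use \eqref{eq:poincare} and sum \eqref{eq:frozen} over $a$. The components of $((W_j^{+})^*a)(t)$ are the numbers $\langle a,W_j^+a'\rangle$, where $a'$ is one of the $k$ basis vectors at site $t$. The induction hypothesis for $W_j^+$ therefore gives $\sum_a\|((W_j^{+})^*a)(t)\|_{2q}^2\leq C$ for each $t$. What remains is $C\sum_j\sum_t\|(W_j^-v)(t)\|_{2q}^2$, which is at most $C|v|^2$ by the induction hypothesis for $W_j^-$.
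\end{proof}

\begin{lemme}\label{lem:odd}
Let $v(t)=\psi(z_s(t))$, where $\psi:\Rbb^k\to\Rbb^k$ is odd and $C^1$ with bounded derivative. For every word $W$ there is $q'$, depending only on $q$ and $\kappa$, such that
\[
\max_t\|(Wv)(t)\|_q\leq C\max_t\|\nabla\psi(z_s(t))\|_{q'} .
\]
\end{lemme}
\begin{proof}
Let $a$ be a canonical basis vector. The function $\langle a,Wv\rangle$ is odd in $g$, hence centered. Its gradient is
\[
\nabla^\circ\langle a,Wv\rangle+J_s^*\operatorname{diag}_t\big(\nabla\psi(z_s(t))\big)^*W^*a .
\]
We apply \eqref{eq:poincare}, \eqref{eq:frozen} and \eqref{eq:holder}, and then Lemma \ref{lem:word} to $(W_j^+)^*a$ and $W^*a$. This yields
\[
\|\langle a,Wv\rangle\|_q^2\leq C\sum_{j=1}^\kappa\max_t\|(W_j^-v)(t)\|_{2q}^2+C\max_t\|\nabla\psi(z_s(t))\|_{2q}^2 .
\]
The sum is empty when $\kappa=0$, and the result follows by induction on $\kappa$.
\end{proof}

From now on, primes mark quantities computed with $w'$ in place of $w$, from the same $g$. We set $U=\{j: w'_j\neq w_j\}$.

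\begin{lemme}\label{lem:stab}
For all $s$, $i$ and $q$, there is a measure $\nu_{s,i,q}$ of mass at most $C$, depending continuously on $w$, such that
\[
\|z'_s(i)-z_s(i)\|_q^2\leq\nu_{s,i,q}(U)\qquad\text{for all } w'\in[0,1]^n .
\]
\end{lemme}
\begin{proof}
We use induction on $s$, starting with $\nu_{0,i,q}=0$. Let $a$ be a basis vector at site $i$. The function $\langle a,z'_s-z_s\rangle$ is odd, and its gradient is $(J'_s-J_s)^*a$. We telescope as
\[
J'_s-J_s=\sum_{u=1}^s(L_sD_s\cdots D_{u+1}L_u)\,(D'_u-D_u)\,J'_{u-1},
\]
where $J_0'=\mathrm{Id}$ and the first factor is $L_s$ when $u=s$. The vector $a_u=(L_sD_s\cdots D_{u+1}L_u)^*a$ does not depend on $w'$. The block of $D'_u-D_u$ at site $t$ has norm at most $C\big(\un_{t\in U}+|z'_{u-1}(t)-z_{u-1}(t)|\big)$. By \eqref{eq:poincare}, \eqref{eq:holder} and the induction hypothesis,
\[
\|\langle a,z'_s-z_s\rangle\|_q^2\leq C\sum_{u=1}^s\sum_t\|a_u(t)\|_{2q}^2\,\big(\un_{t\in U}+\nu_{u-1,t,2q}(U)\big).
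\]
As a function of $U$, the right-hand side is a measure that depends continuously on $w$. Its mass is at most $C$, by Lemma \ref{lem:word}. We sum over the $k$ choices of $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Define adjoint states by $y_T=L_T^*z_T$ and $y_{s-1}=L_{s-1}^*D_s^*y_s$ for $2\leq s\leq T$. The chain rule gives
\begin{equation}\label{eq:adjoint}
f_i(w)=2\sum_{s=1}^T\Ebb\big\langle y_s(i),\ (\varphi^1_{s,i}-\varphi^0_{s,i})(z_{s-1}(i))\big\rangle .
\end{equation}
Each $y_s$ is a word applied to $z_T$. Lemma \ref{lem:odd} with $\psi=\mathrm{Id}$ bounds $\|y_s(i)\|_2$ and $\|z_s(i)\|_2$. Hence $|f_i(w)|\leq C$.

Lemma \ref{lem:stab} does not apply directly to $y_s$, because $(z,y)\mapsto\nabla\varphi(z)^*y$ is not Lipschitz. We therefore truncate. Let $\chi:\Rbb^k\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on the unit ball. With $\chi$ applied at each site, set
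\[
\tilde y_T=\varepsilon L_T^*z_T,\qquad\tilde y_{s-1}=L_{s-1}^*D_s^*\big(\chi(\tilde y_s)\tilde y_s\big).
\]
The map $(z,y)\mapsto\nabla\varphi^{w_t}_{s,t}(z)^*\chi(y)y$ is odd and affine in $w_t$, and its first two derivatives are bounded. By storing all the $z_s$ and $\tilde y_s$ in separate channels, we obtain a longer recursion of the form \eqref{eq:pipe}. The three lemmas apply to it, with constants independent of $\varepsilon$.

In this recursion, $\tilde y_s/\varepsilon$ is a word applied to $z_T$. So Lemma \ref{lem:odd} gives $\|\tilde y_s(t)\|_q\leq C_q\varepsilon$ for all $q$. Let $\psi(y)=(1-\chi(y))y$. Its derivative is bounded and vanishes on the unit ball. Markov's inequality with the moment of order $3q$ yields
\[
\|\nabla\psi(\tilde y_s(t))\|_q\leq C\,\Pbb\big(|\tilde y_s(t)|\geq1\big)^{1/q}\leq C_q\varepsilon^3 .
\]
Now $\varepsilon y_T=\tilde y_T$ and
\[
\varepsilon y_{s-1}-\tilde y_{s-1}=L_{s-1}^*D_s^*\big(\varepsilon y_s-\tilde y_s+\psi(\tilde y_s)\big).
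\]
Thus $\varepsilon y_s-\tilde y_s$ is a sum of words applied to the vectors $\psi(\tilde y_u)$, $u>s$. Lemma \ref{lem:odd} gives $\|\varepsilon y_s(i)-\tilde y_s(i)\|_2\leq C\varepsilon^3$. The same bound holds for $w'$.

Using these bounds and the Cauchy-Schwarz inequality in \eqref{eq:adjoint}, we get
\[
|f_i(w')-f_i(w)|\leq C\varepsilon^2+\frac C\varepsilon\sum_{s=1}^T\Big(\|\tilde y'_s(i)-\tilde y_s(i)\|_2+\|z'_{s-1}(i)-z_{s-1}(i)\|_2\Big).
\]
We apply Lemma \ref{lem:stab} to the longer recursion, and take for $\nu$ a large enough constant times the sum of the resulting measures.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Write $\theta=\theta(\pib)$, $D=\|\Mb\pib-\pb\|_{\ell^1}$ and $\Delta=\Delta_3(\Omega,\iso)$. We specify signals through $\Ab x$, and measure errors in the same coordinates. This is legitimate because $\Ab$ is unitary.

For $h\in[0,1]$ and any integer $b\geq1$,
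\[
0\leq e^{-bh}-(1-h)^b\leq be^{-(b-1)h}h^2/2\leq h .
\]
If a random block meets a set $F$ with probability $h$, we may thus replace $\Pbb(F\cap\Omega=\emptyset)$ by $e^{-bh}$. Over a family of disjoint sets $F$, the errors add up to at most $\ell$. The same applies to $\iso$. Note also that $b\,\pib\{i\}=b\ell(\Mb\pib)_i\leq B^2$.

\paragraph{Detecting the marginal.}
Let $U=\{i:(\Mb\pib)_i>\pb_i\}$. Take $(\Ab x)_i=\un_{i\in U}\,g_i$, and estimate missing measurements by zero. The risk is $|U\setminus\Omega|/n$. Hence
\begin{equation}\label{eq:test1}
\Delta\geq\frac1n\sum_{i\in U}\Big(e^{-b\ell\pb_i}-e^{-b\ell(\Mb\pib)_i}\Big)-\frac{2\ell}n\geq\frac{\beta e^{-B^2}}2D-\frac{2\ell}n .
\end{equation}

\paragraph{Finding correlated pairs.}
We may now suppose $\theta>0$. Set $\gamma_{ij}=\frac n\ell\pib\{i,j\}\leq B$, so that $\theta=\frac1n\sum_i\max_{j\neq i}\gamma_{ij}$. Call $i$ \emph{heavy} if $\gamma_{ij}\geq\theta/2$ for some $j\neq i$, and call such a $j$ a partner of $i$. There are at least $\theta n/(2B)$ heavy sites.

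Let $u=\lceil4B/\theta\rceil+1\leq6B/\theta$ and $\delta=\theta/(2u)$. Let $\mathcal M$ be a maximal family of disjoint pairs $\{i,j\}$ with $\gamma_{ij}\geq\delta$. By maximality, any two unmatched sites satisfy $\gamma_{ii'}<\delta$. In particular, all partners of an unmatched site are matched.

Suppose that a site $j$ is a partner of $u$ unmatched sites $i$. Bonferroni's inequality for the events $\{i,j\in I\}\subseteq\{j\in I\}$ gives
\[
B\geq\frac n\ell\pib\{j\}\geq\frac{u\theta}2-\frac{u^2\delta}2=\frac{u\theta}4>B,
\]
which is absurd. There are therefore at most $2u|\mathcal M|$ heavy sites, and
\[
\sum_{\{i,j\}\in\mathcal M}\gamma_{ij}\geq\delta\,\frac{\theta n}{4Bu}\geq c\,\theta^4n .
\]

\paragraph{Detecting the pairs.}
Let $\Ab x$ take one common standard Gaussian value on each pair of $\mathcal M$, independently, and vanish elsewhere. Estimate a missing measurement by the other one in its pair when this is available, and by zero otherwise. The error vector is obtained from $g$ by duplicating entries, multiplying by $1-w$, swapping the sites of each pair, and multiplying by $1-w$ again. This is a pipeline of complexity $3$. Its expected risk is $\frac2n\sum_{\mathcal M}\Pbb(i,j\notin\Omega)$.

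A block meets $\{i,j\}$ with probability $\pib\{i\}+\pib\{j\}-\pib\{i,j\}$, and
\[
e^{-b(\pib\{i\}+\pib\{j\}-\pib\{i,j\})}\geq e^{-b(\pib\{i\}+\pib\{j\})}+e^{-2B^2}\beta\gamma_{ij}.
\]
The first term on the right differs from $e^{-b\ell(\pb_i+\pb_j)}$ by at most $b\ell\big(|(\Mb\pib-\pb)_i|+|(\Mb\pib-\pb)_j|\big)$. Summing over $\mathcal M$ gives
\begin{equation}\label{eq:test2}
\Delta\geq c\,\theta^4-2BD-4\ell/n .
\end{equation}
Adding a large multiple of \eqref{eq:test1} to \eqref{eq:test2} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:BP}}\label{app:BP}

Let $\Phi(h)=\|x\|_{\ell^1}-\|x+h\|_{\ell^1}$. This function is concave, vanishes at $0$, and is at most $\|h\|_{\ell^1}$. For $\eta\in(0,1)$, set
\[
V(\eta)=\frac1n\max_{h\in\operatorname{Ker}\Ab_\Omega}\Big[\Phi(h)+\eta\|h_{S^c}\|_{\ell^1}-\eta|h|^2\Big]\geq0,\qquad\bar V(\eta)=\limsup_{n\to\infty}\Ebb V(\eta).
\]
The maximizer is the vector $h^\star$ of Proposition \ref{prop:minimizer}, with $a=0$, $\gamma=\eta$, $\varrho_t=1$ on $S$ and $\varrho_t=1-\eta$ on $S^c$. By \eqref{eq:approx} and its $\ell^1$ version, equivalent schemes have the same function $\bar V$. It thus suffices to show that $\ell^1$-minimization succeeds if and only if
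\begin{equation}\label{eq:criterion}
\bar V(\eta)/\eta\longrightarrow0\qquad\text{as }\eta\to0 .
\end{equation}
The second assertion of the theorem then follows from Theorem \ref{thm:main}.

\paragraph{Success implies \eqref{eq:criterion}.}
Every $h\in\operatorname{Ker}\Ab_\Omega$ with $|h|\leq\sqrt n$ satisfies $\Phi(h)\leq ne_0$. If the bracket is nonnegative at such an $h$, then $\Phi(h)\geq-\eta n$. So $h\in\mathcal H_\eta$, and the bracket is at most $n(e_0+\eta e_\eta)$.

If instead $|h|=\rho\sqrt n$ with $\rho>1$, concavity gives $\Phi(h)\leq\rho\,\Phi(h/\rho)\leq\rho ne_0$. The bracket is then at most
\[
n\big(\rho e_0-\eta\rho(\rho-1)\big)\leq n\big(e_0+e_0^2/(4\eta)\big).
\]
Since $e_0\leq1$, we obtain $V(\eta)\leq\eta e_\eta+(1+1/\eta)e_0$. Success forces $\Ebb e_0\to0$, so $\bar V(\eta)/\eta\leq\limsup_n\Ebb e_\eta$. This tends to $0$ with $\eta$.

\paragraph{Condition \eqref{eq:criterion} implies success.}
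Fix $\varepsilon\in(0,1)$. Choose $\eta$ such that $\Ebb V(\eta)\leq\eta\varepsilon^3$ for all large $n$, and let $\delta\leq\eta\varepsilon$. Constants now depend only on $c_0$.

We first control the error outside $S$. For $h\in\mathcal H_\delta$, evaluating the bracket at $\varepsilon h$ gives
\[
\frac{\|h_{S^c}\|_{\ell^1}}n\leq\varepsilon+\frac\delta\eta+\frac{V(\eta)}{\eta\varepsilon}.
\]
By Markov's inequality, with probability at least $1-\varepsilon$, the set $\mathcal H_\delta$ is contained in
\[
\mathcal K=\big\{h\in\operatorname{Ker}\Ab_\Omega:\ |h|\leq\sqrt n,\ \|h_{S^c}\|_{\ell^1}\leq3\varepsilon n\big\}.
\]
This set is symmetric and does not depend on $x$.

Next we show that $\mathcal K$ is small. Let $\sigma_t$ be the sign of $x_t$. For $t\in S$,
\[
|x_t-\varepsilon h_t|\leq|x_t|-\varepsilon\sigma_t\Rea h_t+\min\Big(2\varepsilon|h_t|,\ \frac{\varepsilon^2|h_t|^2}{2|x_t|}\Big).
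\]
For $|h|\leq\sqrt n$, the sum over $S$ of the last term is at most
\[
2\varepsilon\sqrt n\ \big|\{t\in S:|x_t|\leq\sqrt\varepsilon\}\big|^{1/2}+\varepsilon^{3/2}n .
\]
This bound does not depend on $h$, and its expectation is at most $C\varepsilon^{5/4}n$. Evaluating the bracket at $-\varepsilon h$, for $h\in\mathcal K$, therefore yields
\begin{equation}\label{eq:width}
\frac1n\,\Ebb\max_{h\in\mathcal K}\sum_{t\in S}\sigma_t\Rea h_t\leq\frac{\Ebb V(\eta)}\varepsilon+4\varepsilon+C\varepsilon^{1/4}\leq C\varepsilon^{1/4}.
\end{equation}

We now control the error on $S$. For real $a$, let $F_t(a)=|x_t+a|-|x_t|$ and $m_t(a)=\Ebb F_t(a)$. The function $m_t$ is even, and $m_t'(a)=\Pbb(|x_t|\leq a)$ for $a\geq0$. Hence $m_t(a)\geq c\min(a^2,|a|)$. Define
\[
Z=\max_{h\in\mathcal K}\sum_{t\in S}\big(m_t(\Rea h_t)-F_t(\Rea h_t)\big)\geq0 .
\]
The functions $F_t$ are independent, $1$-Lipschitz and vanish at $0$. Conditionally on $\Omega$, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT91} bound $\Ebb Z$ by $4\,\Ebb\max_{h\in\mathcal K}|\sum_S\sigma_t\Rea h_t|$, since the $\sigma_t$ are independent uniform signs. By \eqref{eq:width} and the symmetry of $\mathcal K$, we get $\Ebb Z\leq C\varepsilon^{1/4}n$.

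Let $h\in\mathcal H_\delta\cap\mathcal K$. Then $\sum_SF_t(\Rea h_t)\leq-\Phi(h)\leq\delta n$, so $\sum_Sm_t(\Rea h_t)\leq\delta n+Z$. With $Y=\delta+Z/n$, the lower bound on $m_t$ gives
\[
\|\Rea h_S\|_{\ell^1}\leq Cn\big(Y+\sqrt Y\big).
\]
For the imaginary part, set $d_t=|x_t+h_t|-|x_t+\Rea h_t|\geq0$. We have $(\Ima h_t)^2\leq2d_t|x_t+h_t|$ and $\sum_Sd_t\leq\delta n+\|\Rea h_S\|_{\ell^1}$. By the Cauchy-Schwarz inequality,
\[
\|\Ima h_S\|_{\ell^1}^2\leq2\big(\|x\|_{\ell^1}+\delta n\big)\big(\delta n+\|\Rea h_S\|_{\ell^1}\big).
\]
Finally, $\Ebb Y\leq C\varepsilon^{1/4}$ and $\Ebb\|x\|_{\ell^1}\leq n$, while $e_\delta\leq1$ on the exceptional event of probability at most $\varepsilon$. Taking expectations gives $\Ebb e_\delta\leq C\varepsilon^{1/16}$ for all large $n$. Since $\varepsilon$ was arbitrary, $\ell^1$-minimization succeeds. \qed

\end{document}
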